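# LOWER BOUNDS ON FORMULATIONS OF THE FLOW SET WITH PARTIAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow set with partial order is tractable for a total order because its binary variables then take few values. The same reasoning gives a linear formulation of size $O(n\iota)$ for any order with $n$ elements and $\iota$ ideals. We ask how much can be gained over this enumeration.

We show that every partial order has capacities and a budget for which all linear extended formulations have size at least $\iota^{c}$, where $c>0$ is an absolute constant. The proof is a reduction from a recent exponential bound for knapsack polytopes. The constant $c$ cannot exceed $1/2$. For orders of fixed width we approach this exponent by an independent Fourier-analytic argument: the worst-case size is $\Omega((\iota/n)^{1/2-\varepsilon})$ for every such order, and $\Omega(n^{w/2-\varepsilon})$ for $w$ disjoint paths of equal length. All the lower bounds hold already for the precedence-constrained knapsack polytope, which is a face of the flow set. For that polytope and every fixed even width $w$, the worst-case extension complexity is $n^{w/2+o(1)}$.

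**Keywords:** Extended formulations; order ideals; precedence constraints; fixed-charge flow; knapsack polytope.

## 1. Introduction

In this paper we bound from below the size of linear formulations of the flow set with partial order of Atamtürk and Zhang (2008). For a poset $P=(N,\preccurlyeq)$ with $n$ elements, capacities $u$, and a budget $b$, the convex hull of this set is

$$\mathcal F:=\operatorname{conv}\{(x,y)\in\{0,1\}^N\times\mathbb R^N:\ y(N)\le b,\ \mathbf 0\le y\le u\circ x,\ x_i\ge x_j \text{ for } i\preccurlyeq j\}.$$

Here $y(N)=\sum_{i\in N}y_i$, and $\circ$ is the coordinatewise product. The face $y=u\circ x$ is a copy of the precedence-constrained knapsack polytope

$$\mathcal K:=\operatorname{conv}\{x\in\{0,1\}^N:\ ux\le b,\ x_i\ge x_j \text{ for } i\preccurlyeq j\}.$$

Atamtürk and Zhang describe $\mathcal F$ completely when $P$ is a total order. They optimize over it by listing the $n+1$ values of $x$. In general these values are the ideals of $P$, and listing them gives a formulation of size $O(n\,\iota(P))$, where $\iota(P)$ is the number of ideals. We show that this is the only source of compact formulations: a class of orders has them for all capacities and budgets if and only if it has polynomially many ideals.

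**Motivating example.** Suppose that each of $w$ wells is drilled through $n/w$ successive deposits and that total production is limited. The order consists of $w$ disjoint paths. With a common root added it is an arborescence, and Atamtürk and Zhang show that cover inequalities are then lifted in linear time, independently of the sequence. One might expect a formulation of size $g(w)\,n^{O(1)}$. We prove that, for fixed $w$, some instances require $n^{w/2-o(1)}$ inequalities. On the knapsack face with $w$ even, this matches the size obtained by splitting the wells into two halves.

**Relevant literature.** Facets of $\mathcal K$ are studied by Boyd (1993), Park and Park (1997), and van de Leensel et al. (1999). Without precedence constraints, Pokutta and Van Vyve (2013) give knapsack polytopes with extension complexity $2^{\Omega(\sqrt n)}$. The work of Göös et al. (2018) raises this to $2^{\Omega(n/\log n)}$; see Schade et al. (2023). A recent preprint (arXiv:2612.35578) obtains $2^{\Omega(n)}$.

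For disjoint paths, grouping items turns the last bound into $n^{\Omega(w)}$, with an unspecified constant in the exponent. Our contributions are a reduction that applies to every order and a construction that attains the constant $1/2$. The construction gives polytopes of small dimension whose extension complexity is almost their number of vertices. Kwan et al. (2022) show that polytopes with this property exist. Here they must also be faces of multiple-choice knapsack polytopes.

Several tools come from earlier work. We use the hyperplane separation argument of Fiorini, as in Rothvoß (2017). Its weight function is a truncated Fourier expansion, in the spirit of Chan et al. (2016) and Kothari et al. (2017). Our valid inequalities come from an inconsistent linear system, as do those of Göös et al. (2018). The lemma on large Fourier coefficients is a version, for many summands, of a theorem of Hosseini and Lovett (2017).

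**Outline.** Section 2 fixes notation, and Section 3 collects basic bounds. In Section 4 we reduce multiple-choice knapsack polytopes to an arbitrary order and prove the bound $\iota(P)^c$. This bound and its corollary are the only results that rely on the preprint cited above. In Section 5 we construct hard multiple-choice knapsack polytopes from linear codes. Section 6 applies them to orders of fixed width and gives the upper bounds that explain the exponent $1/2$. Section 7 states what remains open. The Fourier lemma is proved in the Appendix.

## 2. Definitions and Assumptions

An *ideal* of $P$ is a subset of $N$ that contains all predecessors of its elements. The *width* $w$ of $P$ is the largest size of an antichain. By Dilworth's theorem, $N$ can be partitioned into chains $N_1,\dots,N_w$, and we fix such a partition. An ideal $I$ is determined by its *state* $t(I)$, where $t_j(I):=|I\cap N_j|$.

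Let $x_{j,l}$ be the variable of the $l$-th element of $N_j$, and put $x_{j,0}:=1$ and $x_{j,|N_j|+1}:=0$. On incidence vectors of ideals, the indicator of $t_j=l$ equals $x_{j,l}-x_{j,l+1}$. Hence *every function of a single coordinate $t_j$ is an affine function of $x$*.

**Definition 1.** The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. We write $\operatorname{xc}_{\mathcal F}(P)$ and $\operatorname{xc}_{\mathcal K}(P)$ for the maxima of $\operatorname{xc}(\mathcal F)$ and $\operatorname{xc}(\mathcal K)$ over all $u$ and $b$.

**Definition 2.** Let $\Omega_1,\dots,\Omega_w$ be finite sets, called *classes*. For $c\in\Omega_1\times\dots\times\Omega_w$, let $e(c)$ be the concatenation of the unit vectors $e_{c_1},\dots,e_{c_w}$. A *multiple-choice knapsack polytope* is a set

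$$\operatorname{conv}\Big\{e(c):\ \sum_{j} a_j(c_j)\le s\Big\},\tag{1}$$

where $a_j:\Omega_j\to\mathbb Z$ and $s\in\mathbb Z$. We write $\mu(d_1,\dots,d_w)$ for the largest extension complexity of such a polytope with $|\Omega_j|=d_j$.

**Assumption 1.** The set $N$ is nonempty, the capacities are positive integers, and $b$ is a nonnegative integer. Rational data reduce to this case by scaling. Logarithms without a subscript have base two.

## 3. Preliminaries

**3.1. Standard facts.** We use the following properties of extension complexity. Empty polytopes are omitted from unions.

1. Passing to a face or an affine image does not increase $\operatorname{xc}$. Also $\operatorname{xc}(Q\times Q')\le\operatorname{xc}(Q)+\operatorname{xc}(Q')$, and $\operatorname{xc}(Q)>\dim Q$ when $\dim Q\ge1$.
2. (Balas, 1998) $\operatorname{xc}(\operatorname{conv}\bigcup_l Q_l)\le\sum_l(\operatorname{xc}(Q_l)+1)$.
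3. (Yannakakis, 1991) Take finitely many affine functions that are nonnegative on $Q$, and finitely many points of $Q$. The matrix of their values is a sum of at most $\operatorname{xc}(Q)+1$ nonnegative matrices of rank one.

**Proposition 1.** *For every poset $P$,*
$$n+1\le\operatorname{xc}_{\mathcal K}(P)\le\operatorname{xc}_{\mathcal F}(P)\le(2n+2)\,\iota(P)\le2\,\iota(P)^2.$$

*Proof.* The initial segments of a linear extension are $n+1$ affinely independent ideals. This gives the last inequality, and also the first, by taking $u=\mathbf 1$ and $b=n$. The second holds because $\mathcal K$ is a face of $\mathcal F$. For fixed $x$, the feasible flows are described by $2n+1$ inequalities, so Fact 2 gives the third. □

**3.2. Grouping classes.** One large class can replace several small ones.

**Lemma 1.** *Suppose that $\{1,\dots,l\}$ is partitioned into possibly empty groups $G_1,\dots,G_w$ with $\prod_{i\in G_j}p_i\le d_j$ for all $j$. Then $\mu(p_1,\dots,p_l)\le\mu(d_1,\dots,d_w)$.*

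*Proof.* Take a polytope (1) with class sizes $p_i$. Map a set of size $d_j$ onto $\prod_{i\in G_j}\Omega_i$, and give each of its elements the total weight of its image. The resulting polytope with class sizes $d_j$ maps linearly onto the original one. □

## 4. Arbitrary orders

In this section we show that the ideals of any order can simulate independent choices. The ideals need not form a product, so we look for a regular tree among their states.

**Definition 3.** A finite set $T\subseteq\mathbb Z^w$ *contains a $(d_1,\dots,d_w)$-tree* if there are $d_1$ distinct integers $l$ for which the section $T_l:=\{t':(l,t')\in T\}$ contains a $(d_2,\dots,d_w)$-tree. For $w=0$ the condition is $T\ne\emptyset$.

The counting identity in the next proof is familiar from lexicographic standard monomials (Felszeghy et al., 2006).

**Lemma 2.** *Every nonempty finite $T\subseteq\mathbb Z^w$ contains a $(d_1,\dots,d_w)$-tree whose product $\Delta:=\prod_j d_j$ satisfies*
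$$\Delta\le|T|\le(1+1/\gamma)^w\Delta^{1+\gamma}\quad\text{for all }\gamma>0.$$

*Proof.* Let $\mathcal D(T)$ be the set of positive integer vectors $d$ such that $T$ contains a $d$-tree. For fixed $d'$, the number of $d_1$ with $(d_1,d')\in\mathcal D(T)$ equals the number of $l$ with $d'\in\mathcal D(T_l)$. Thus $|\mathcal D(T)|=\sum_l|\mathcal D(T_l)|$, and induction on $w$ gives $|\mathcal D(T)|=|T|$.

Choose a member of $\mathcal D(T)$ with the largest product $\Delta$. Its tree has $\Delta$ distinct leaves in $T$, so $\Delta\le|T|$. Moreover,
$$|T|=|\mathcal D(T)|\le\sum_{d\ge\mathbf 1}\Big(\frac{\Delta}{\prod_j d_j}\Big)^{1+\gamma}\le\Delta^{1+\gamma}(1+1/\gamma)^w.\qquad\square$$

**Lemma 3.** *Let $g_1,\dots,g_w$ be integer-valued functions, and let $h,s\in\mathbb Z$. Consider the ideals $I$ with $|I|=h$ and $\sum_jg_j(t_j(I))\le s$. If there are any, their convex hull is a face of $\mathcal K$ for some $u$ and $b$.*

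*Proof.* By Section 2, the second condition can be written as $vx\le s'$ with integer $v$ and $s'$. Choose an integer $M>\|v\|_1+|s'|$, and set $u:=M\mathbf 1+v$ and $b:=Mh+s'$. Then $u>\mathbf 0$, and every binary $x$ with $x(N)>h$ violates $ux\le b$. So $x(N)\le h$ is valid for $\mathcal K$. When $x(N)=h$, the inequality $ux\le b$ is equivalent to $vx\le s'$. □

**Proposition 2.** *For every poset $P$ of width $w$ there are positive integers $d_1,\dots,d_w$, with product $\Delta\le2^n$, such that*
$$\iota(P)\le(n+1)(1+1/\gamma)^w\Delta^{1+\gamma}\quad\text{for all }\gamma>0,\tag{2}$$
$$\mu(d_1,\dots,d_w)\le2^w\log(2\Delta)\,\big(\operatorname{xc}_{\mathcal K}(P)+1\big).\tag{3}$$

*Proof.* Choose $h$ such that at least $\iota(P)/(n+1)$ ideals have size $h$, and let $T$ be the set of their states. Lemma 2 gives a $d$-tree in $T$ satisfying (2).

Let $Q$ be a polytope (1) with class sizes $d_j$. Choose independent, uniformly random maps $\phi_j:\{0,\dots,|N_j|\}\to\Omega_j$, and put $\phi(t):=(\phi_j(t_j))_j$. Fix $c\in\prod_j\Omega_j$. With probability $1-(1-1/d_1)^{d_1}\ge1/2$, one of the $d_1$ first coordinates of the tree is mapped to $c_1$. Condition on $\phi_1$ and repeat the argument in the corresponding section. This shows that $c\in\phi(T)$ with probability at least $2^{-w}$.

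Take $2^w(1+\lfloor\log\Delta\rfloor)$ independent copies of $\phi$. The expected number of points $c$ missed by all copies is at most $\Delta\exp(-1-\lfloor\log\Delta\rfloor)<1$. Fix copies that miss no point.

For each copy $\phi$, apply Lemma 3 with $g_j=a_j(\phi_j(\cdot))$. The resulting face has extension complexity at most $\operatorname{xc}_{\mathcal K}(P)$. The map $I\mapsto e(\phi(t(I)))$ is affine in $x$ and sends this face into $Q$. The images of all these faces together contain every vertex of $Q$. Fact 2 now gives (3). □

Let $\kappa(r)$ be the largest extension complexity of a 0-1 knapsack polytope with $r$ items. We use the knapsack bound of arXiv:2612.35578 (Theorem B.3(iii) and Section B.5) in the following form: there is an absolute constant $c_0>0$ such that
$$\kappa(r)\ge2^{c_0r}\quad\text{for all }r\ge1.\tag{4}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that every poset $P$ satisfies*
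$$\iota(P)^c\le\operatorname{xc}_{\mathcal K}(P)\le\operatorname{xc}_{\mathcal F}(P)\le2\,\iota(P)^2.$$

*Proof.* Only the first inequality remains. Put $X:=\log(\operatorname{xc}_{\mathcal K}(P)+1)$. Proposition 1 gives $\log(n+1)\le X$.

Take an antichain of size $w$. Fix $x_i=1$ on its strict predecessors, and $x_i=0$ on all other elements outside it. With suitable $u$ and $b$, this face of $\mathcal K$ is any given knapsack polytope with $w$ items. Hence $w\le X/c_0$ by (4).

Take $d$ from Proposition 2 and let $r:=\sum_j\lfloor\log d_j\rfloor\ge\log\Delta-w$. A knapsack item is a class of size two. If $r\ge1$, Lemma 1 therefore gives $\kappa(r)\le\mu(d)$. By (3), (4), and $\log(2\Delta)\le n+1$,
$$c_0r\le w+\log(n+1)+X,$$
which also holds for $r=0$. Thus $r=O(X)$. Finally, (2) with $\gamma=1$ gives
$$\log\iota(P)\le\log(n+1)+w+2(r+w)=O(X).$$
Since $\operatorname{xc}_{\mathcal K}(P)\ge2$, the result follows. □

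**Corollary 1.** *The flow sets over a class of posets have formulations of size polynomial in $n$, for all capacities and budgets, if and only if the number of ideals is bounded by a polynomial in $n$ on that class.*

## 5. Hard knapsacks from linear codes

This section contains the main construction. Fix an integer $k\ge2$ and $\varepsilon>0$, and let $q$ be a large prime. Implied constants depend only on $k$ and $\varepsilon$.

For a $k\times2k$ matrix $H$ of rank $k$ over $\mathbb F_q$, let $C:=\ker H$ and let $C^\perp$ be the row space of $H$. Both have $q^k$ elements. We study
$$Q_H:=\operatorname{conv}\{e(c):c\in C\}\subseteq\mathbb R^{2kq}.$$

**5.1. Two lemmas.** Call $\zeta\in\mathbb Z^{2k}$ *balanced* if no value occurs more than $k$ times among its coordinates.

**Lemma 4.** *For every positive integer $E$ there is a constant $A=A(k,E)$ with the following property. For all large primes $q$, some $H$ has rank $k$, has pairwise linearly independent columns, and satisfies*
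$$|\{\alpha\in C^\perp:\ \zeta\circ\alpha\in C^\perp\}|\le A$$
*for every balanced $\zeta$ with $\|\zeta\|_\infty\le E$.*

*Proof.* Let $q>2E$, and choose the columns $h_1,\dots,h_{2k}$ independently and uniformly. Fix a balanced $\zeta$ with $\|\zeta\|_\infty\le E$. We count the pairs $(\lambda,\lambda')$ with $\lambda\ne0$ and $\zeta\circ(\lambda H)=\lambda'H$. This equation says that $(\zeta_j\lambda-\lambda')h_j=0$ for all $j$.

There are at most $q^{2k}$ pairs with $\lambda'\ne\zeta_j\lambda$ for all $j$. Each satisfies the equation with probability $q^{-2k}$. There are at most $2kq^k$ other pairs. For each of them, at least $k$ of the conditions are nontrivial because $\zeta$ is balanced, so the probability is at most $q^{-k}$. The expected count is therefore at most $2k+1$.

By Markov's inequality, with probability at least $1/2$ the total count over all $\zeta$ is at most $2(2k+1)(2E+1)^{2k}$. The conditions on the rank and on pairs of columns hold with probability $1-O(1/q)$. □

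Let $G$ be a finite abelian group, and write its character group additively. For nonempty $B\subseteq G$ and a character $\chi$, define
$$\widehat B(\chi):=\mathbb E_{c\in B}\,\chi(c),\qquad\operatorname{Spec}_\delta(B):=\{\chi:\ |\widehat B(\chi)|\ge\delta\}.$$
Parseval's identity gives $|\operatorname{Spec}_\delta(B)|\le|G|/(\delta^2|B|)$. Write $LS$ for the set of sums of $L$ elements of $S$, with repetition allowed. The next lemma extends the Parseval bound to such sums, after passing to a large subset. It is proved in the Appendix.

**Lemma 5.** *For all $\delta\in(0,1]$, $\eta>0$, and integers $L\ge1$, there is $\nu>0$ with the following property. Every nonempty subset $B$ of a finite abelian group $G$ has a subset $B'$ with*
$$|B'|\ge\nu|B|\quad\text{and}\quad|L\operatorname{Spec}_\delta(B')|\le\frac{|G|^{1+\eta}}{\nu|B'|}.$$

**5.2. The lower bound.** We now show that $Q_H$ needs almost as many inequalities as it has vertices.

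**Theorem 2.** *For fixed $k\ge2$ and $\varepsilon>0$, and all large primes $q$, there is an $H$ with pairwise linearly independent columns such that $\operatorname{xc}(Q_H)=\Omega(q^{k-\varepsilon})$.*

*Proof.* Define
$$\sigma:=1-\cos\frac{\pi}{3k},\qquad D:=\lceil4k/\sigma\rceil,\qquad L:=\sum_{i=0}^k(2D)^i,$$
$$\Xi:=\{\xi\in\mathbb Z^{2k}:\ \|\xi\|_\infty<D,\ |\operatorname{supp}\xi|\le k\},\qquad m:=|\Xi|,\qquad\delta:=\frac{\sigma}{16km}.$$
None of these depends on $q$. Take $H$ from Lemma 4 with $E=DL$, and write $\omega(t):=\exp(2\pi\sqrt{-1}\,t/q)$.

*Step 1: valid inequalities.* A *row* is a pair $(\alpha,\beta)$ with $\alpha\in C^\perp$, $\beta\in\mathbb F_q^{2k}$, and $\sum_j\beta_j=(q-1)/2$. For a row and a point $c\in C$, put
$$z:=\alpha\circ c+\beta,\qquad f:=\sum_{j=1}^{2k}\Big(1-\cos\frac{2\pi z_j}{q}\Big)-\sigma.$$
Since $\alpha\cdot c=0$, we have $\sum_jz_j=(q-1)/2$ in $\mathbb F_q$. Represent each $z_j$ by an integer in $(-q/2,q/2)$. Then $\sum_j|z_j|\ge(q-1)/2\ge q/3$, so some $|z_j|$ is at least $q/(6k)$. Hence $0\le f\le4k$.

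For a fixed row, $f$ is an affine function of $e(c)$. By Fact 3,
$$f=\sum_{l=1}^r U_l(\alpha,\beta)\,V_l(c),\qquad U_l,V_l\ge0,\qquad r\le\operatorname{xc}(Q_H)+1.\tag{5}$$

*Step 2: a weight function.* Put
$$W:=\sum_{\xi\in\Xi}\ \prod_{j=1}^{2k}\Big(1-\frac{|\xi_j|}{D}\Big)\,\omega(\xi\cdot z).$$
This function is real, and $|W|\le m$. If $|J|\le k$, the terms with $\operatorname{supp}\xi\subseteq J$ add up to a product of Fejér kernels,
$$\prod_{j\in J}\frac1D\Big|\sum_{l=0}^{D-1}\omega(lz_j)\Big|^2\ge0.\tag{6}$$

Let the row and $c$ be independent and uniform. Because $\beta$ is uniform, any $2k-1$ coordinates of $z$ are independent and uniform. For $\xi\in\Xi$, the vectors $\xi$ and $\xi\pm e_j$ have at most $k+1\le2k-1$ nonzero entries, each smaller than $q$ in absolute value. It follows that $\mathbb E[W]=1$ and $\mathbb E[W\omega(\pm z_j)]=1-1/D$. Therefore
$$\mathbb E[Wf]=\frac{2k}{D}-\sigma\le-\frac\sigma2.\tag{7}$$

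*Step 3: rectangles.*

**Claim.** There is $\rho=O(q^{-k+\varepsilon})$ such that every set $R$ of rows and every $B\subseteq C$ satisfy
$$\mathbb E[W\,1_R1_B]\ge-m\delta\,\mathbb E[1_R1_B]-\rho.$$

*Proof of the claim.* Apply Lemma 5 with $G=C$ and $\eta=\varepsilon/(2k)$. Remove the subset it provides, and repeat on the remainder. This partitions $B$ into $O(\log q)$ pieces $B'$, each satisfying
$$|L\operatorname{Spec}_\delta(B')|=O\big(q^{k+\varepsilon/2}/|B'|\big).\tag{8}$$

Fix a piece $B'$. For $v\in\mathbb F_q^{2k}$, let $\psi_v$ be the character $c\mapsto\omega(v\cdot c)$ of $C$. It is trivial exactly when $v\in C^\perp$. For $\alpha\in C^\perp$, let
$$\Xi_\alpha:=\{\xi\in\Xi:\ \psi_{\xi\circ\alpha}\in\operatorname{Spec}_\delta(B')\},\qquad J_\alpha:=\bigcup_{\xi\in\Xi_\alpha}\operatorname{supp}\xi.$$
Call $\alpha$ *good* if $|J_\alpha|\le k$, and *bad* otherwise.

Let $\alpha$ be good. By (6), the terms of $W$ supported in $J_\alpha$ have a nonnegative sum. Every other term has $\xi\notin\Xi_\alpha$, so its average over $c\in B'$ has modulus less than $\delta$. Thus $\mathbb E_{c\in B'}W\ge-m\delta$ for every $\beta$.

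Let $\alpha$ be bad. Choose $\xi^0,\dots,\xi^k\in\Xi_\alpha$, with repetition allowed, whose supports cover at least $k+1$ coordinates. Set
$$\zeta:=\sum_{i=0}^k(2D)^i\xi^i.$$
Since $|\xi^i_j|<D$, the integer $\zeta_j$ determines $(\xi^0_j,\dots,\xi^k_j)$. So the value zero occurs fewer than $k$ times in $\zeta$. All occurrences of a given nonzero value lie in the support of a single $\xi^i$, which has at most $k$ elements. Hence $\zeta$ is balanced. Also $\|\zeta\|_\infty\le DL$, and
$$\psi_{\zeta\circ\alpha}=\sum_{i=0}^k(2D)^i\,\psi_{\xi^i\circ\alpha}\in L\operatorname{Spec}_\delta(B').$$

There are $O(1)$ possible vectors $\zeta$. For each of them, the homomorphism $\alpha\mapsto\psi_{\zeta\circ\alpha}$ has a kernel of size at most $A$, by Lemma 4. By (8), the number of bad $\alpha$ is $O(q^{k+\varepsilon/2}/|B'|)$.

The probability that $c\in B'$ and $\alpha$ is bad for $B'$ is therefore $O(q^{-k+\varepsilon/2})$. On this event we use $W\ge-m$. Summing over the $O(\log q)$ pieces proves the claim. □

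*Step 4: counting the terms.* In (5) we have $(\max U_l)(\max V_l)\le\max f\le4k$. Write
$$U_lV_l=\int_0^{\max U_l}\!\!\int_0^{\max V_l}1_{\{U_l>s\}}1_{\{V_l>t\}}\,dt\,ds.$$
The claim gives $\mathbb E[WU_lV_l]\ge-m\delta\,\mathbb E[U_lV_l]-4k\rho$. Summing over $l$ and using (7),
$$-\frac\sigma2\ge-4km\delta-4k\rho r=-\frac\sigma4-4k\rho r.$$
Hence $r\ge\sigma/(16k\rho)=\Omega(q^{k-\varepsilon})$. □

It remains to replace the $k$ congruences defining $C$ by one integer equation.

**Corollary 2.** *For fixed $k\ge2$ and $\varepsilon>0$, and all large primes $q$, there are functions $a_1,\dots,a_{2k}:\mathbb F_q\to\mathbb Z_+$ and an integer $s$ such that*
$$\operatorname{xc}\Big(\operatorname{conv}\Big\{e(c):\ c\in\mathbb F_q^{2k},\ \sum_ja_j(c_j)=s\Big\}\Big)=\Omega(q^{k-\varepsilon}).\tag{9}$$
*Moreover, $a_j(0)=0$, and $(t,t')\mapsto a_i(t)+a_j(t')$ is injective for $i\ne j$. In particular, with $2k$ classes, $\mu(q,\dots,q)=\Omega(q^{k-\varepsilon})$.*

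*Proof.* Take $H$ from Theorem 2. Let $a_j(t)$ be the integer whose $k$ digits in base $2kq$ are the entries of $th_j$, represented in $\{0,\dots,q-1\}$. No carry occurs in $\sum_ja_j(c_j)$. Thus $c\in C$ exactly when every digit of this sum is a multiple of $q$, which allows $(2k)^k$ values of the sum. By Fact 2, one of these values $s$ satisfies (9).

The digits of $a_i(t)+a_j(t')$ determine $th_i+t'h_j$, and hence $(t,t')$. Finally, the polytope in (9) is a face of (1). □

## 6. Special cases

We apply Corollary 2 to orders of fixed width and then give the corresponding upper bounds. Implied constants may depend on $w$ and $\varepsilon$.

**6.1. Fixed width.** The first bound applies to each order individually.

**Theorem 3.** *Fix $w\ge1$ and $\varepsilon\in(0,1/2)$. Every poset $P$ of width $w$ satisfies*
$$\operatorname{xc}_{\mathcal F}(P)\ge\operatorname{xc}_{\mathcal K}(P)=\Omega\big((\iota(P)/n)^{1/2-\varepsilon}\big).$$

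*Proof.* Choose $\gamma>0$ and an integer $k\ge2$ such that
$$\frac{k-\gamma}{(2k+w)(1+\gamma)}>\frac12-\varepsilon.\tag{10}$$
Take $d$ and $\Delta$ from Proposition 2. By (2), $\iota(P)/n=O(\Delta^{1+\gamma})$, so we may assume that $\Delta$ is large.

By Bertrand's postulate there is a prime $q$ with $\frac12\Delta^{1/(2k+w)}\le q\le\Delta^{1/(2k+w)}$. Then
$$\sum_j\lfloor\log_qd_j\rfloor\ge\log_q\Delta-w\ge2k.$$
Lemma 1 and Corollary 2 give $\mu(d)=\Omega(q^{k-\gamma})$. By (3),
$$\operatorname{xc}_{\mathcal K}(P)=\Omega\big(\Delta^{(k-\gamma)/(2k+w)}/\log(2\Delta)\big).$$
The strict inequality (10) absorbs the logarithm. □

**6.2. Disjoint paths.** For disjoint paths the division by $n$ is unnecessary.

**Theorem 4.** *Fix $w\ge2$ and $\varepsilon>0$. Let $P$ consist of $w$ disjoint chains, each with at least $\lfloor n/w\rfloor$ elements, and no other relations. Then*
$$\operatorname{xc}_{\mathcal F}(P)\ge\operatorname{xc}_{\mathcal K}(P)=\Omega(n^{w/2-\varepsilon}).$$

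*Proof.* Choose a prime $q$ between $\frac12\sqrt{n/w}$ and $\sqrt{n/w}$, and apply Corollary 2 with $k=w$. For each $j$, list the $q^2$ distinct values of $a_{2j-1}(t)+a_{2j}(t')$ in increasing order. The first is zero. Use the successive differences as capacities of the first $q^2-1$ elements of chain $j$. Give the remaining elements capacity one, and set $b:=s$.

Consider the face of $\mathcal K$ on which $ux=b$ and the variables of the remaining elements vanish. The state of chain $j$ encodes a pair $(c_{2j-1},c_{2j})$, and $ux=\sum_{i=1}^{2w}a_i(c_i)$. Hence this face maps affinely onto the polytope in (9). □

*Remark 1.* The data in this proof are integers of size $O(n^{w/2})$. Theorem 4 also holds for the arborescence obtained by adding a common root. To see this, give the root capacity one, increase $b$ by one, and pass to the face on which the root is selected.

**6.3. Upper bounds.** The following lemma is a polyhedral form of the splitting method of Horowitz and Sahni (1974). Its proof uses the dyadic decomposition familiar from range searching.

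**Lemma 6.** *Let $Q_p$ $(p\in X)$ and $Q'_{p'}$ $(p'\in Y)$ be nonempty polytopes of extension complexity at most $s$, and let $M:=|X|+|Y|\ge2$. Let $\mathcal E\subseteq X\times Y$ be defined by $d$ comparisons $g_l(p)\le g'_l(p')$. Then*
$$\operatorname{xc}\Big(\operatorname{conv}\bigcup_{(p,p')\in\mathcal E}Q_p\times Q'_{p'}\Big)\le(s+2)M\lceil\log M\rceil^d.$$

*Proof.* For one comparison, sort the disjoint union of $X$ and $Y$ by value, placing $X$ first in ties. Number the positions with $\lceil\log M\rceil$ bits. The comparison holds exactly when, at the first bit where the positions differ, $p$ has a zero and $p'$ has a one. Grouping pairs by their common prefix writes the relation as a union of products, with each element in at most $\lceil\log M\rceil$ of them.

Intersecting these covers writes $\mathcal E$ as a union of nonempty products $X'\times Y'$, with each element in at most $\lceil\log M\rceil^d$ of them. By Facts 1 and 2, the convex hull belonging to one product has extension complexity at most $(s+1)(|X'|+|Y'|)$. Apply Fact 2 once more. □

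**Proposition 3.** *For fixed $w$, every poset of width $w$ satisfies $\operatorname{xc}_{\mathcal K}(P)=O(n^{\lceil w/2\rceil}\log^{w+1}(n+1))$.*

*Proof.* Split the chains into groups of sizes $\lceil w/2\rceil$ and $\lfloor w/2\rfloor$. Let $X$ and $Y$ be the sets of ideals of the two induced subposets, so that $M=O(n^{\lceil w/2\rceil})$.

For $p\in X$ and $p'\in Y$, the union $p\cup p'$ is an ideal exactly when, for each chain, the segment chosen from it contains all predecessors in that chain of the elements chosen from the other group. This is one comparison of lengths per chain. The budget gives one more comparison, $u(p)\le b-u(p')$. Apply Lemma 6 with single points as the polytopes. □

**Corollary 3.** *For every fixed even $w$, the largest extension complexity of a precedence-constrained knapsack polytope with $n$ elements and width $w$ is $n^{w/2+o(1)}$.*

*Proof.* Combine Theorem 4 and Proposition 3. □

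**Proposition 4.** *If $P$ is an antichain, then $\operatorname{xc}_{\mathcal F}(P)=O(n^4\,2^{n/2})$. Hence no bound $\operatorname{xc}_{\mathcal F}(P)\ge\iota(P)^c$ with $c>1/2$ holds for all posets.*

*Proof.* At a vertex of $\mathcal F$, at most one element $i^*$ has $0<y_{i^*}<u_{i^*}$. If there is one, then $x_{i^*}=1$ and $y(N)=b$.

Fix $i^*$ and split the other elements into two halves. For a subset $S$ of a half, let $Q_S$ be the cube with $(x_i,y_i)=(1,u_i)$ on $S$, and with $0\le x_i\le1$ and $y_i=0$ on the rest of that half. Apply Lemma 6 to the pairs satisfying $b-u_{i^*}\le u(S)+u(S')\le b$. Append the equations $x_{i^*}=1$ and $y(N)=b$. This describes, with $O(n^3\,2^{n/2})$ inequalities, a subset of $\mathcal F$ containing all vertices associated with $i^*$.

The vertices with no such element are treated in the same way, using the single comparison $u(S)+u(S')\le b$. Fact 2 combines the $n+1$ cases. The last assertion follows from $\iota(P)=2^n$. □

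## 7. Conclusion

For every partial order, the worst-case extension complexity of the flow set is polynomially related to the number of ideals. Compact formulations for all capacities therefore extend from total orders exactly to the classes with polynomially many ideals. For fixed width, the lower bound is almost the square root of $\iota(P)/n$, and for even width the exponent $w/2$ is exact on the knapsack face.

Three gaps remain. For the flow set itself, the worst-case exponent at width $w$ lies between $w/2$ and $w+1$. For the knapsack face at odd width $w\ge3$, it lies between $w/2$ and $(w+1)/2$. For unbounded width, we do not know whether the exponent in Theorem 1 can approach $1/2$, up to factors polynomial in $n$.

## 8. Appendix: Sums of large Fourier coefficients

We prove Lemma 5. Passing to a subset in order to control the sumset of the spectrum is the idea of Hosseini and Lovett (2017), and estimate (11) below goes back to Bourgain. We use two standard results on finite subsets of abelian groups (Tao and Vu, 2006).

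* *Balog–Szemerédi–Gowers.* There is an absolute constant $C_0$ with the following property. If $K\ge1$ and $\Gamma$ has at least $|\Gamma|^3/K$ quadruples with $\gamma_1-\gamma_2=\gamma_3-\gamma_4$, then some $\Gamma'\subseteq\Gamma$ satisfies $|\Gamma'|\ge(2K)^{-C_0}|\Gamma|$ and $|\Gamma'-\Gamma'|\le(2K)^{C_0}|\Gamma'|$.
* *Plünnecke–Ruzsa.* If $|\Gamma'-\Gamma'|\le K_1|\Gamma'|$, then $|L\Gamma'-L\Gamma'|\le K_1^{2L}|\Gamma'|$.

*Proof of Lemma 5.* Put $\theta:=\eta/(L(1+3C_0))$ and $K:=|G|^\theta$. For $0<\tau\le\delta$, let
$$\Gamma:=\operatorname{Spec}_\tau(B),\qquad\tau':=\tau^2/8,\qquad K_1:=(8K/\tau^4)^{C_0}.$$
We first find $B'\subseteq B$ with $|B'|\ge\tau^5|B|/338$ for which one of the following holds:

(a) $|\operatorname{Spec}_{\tau'}(B')|>K|\Gamma|$;

(b) $|L\operatorname{Spec}_\delta(B')|\le(KK_1^3/\tau')^L|\Gamma|$.

If (a) holds for $B'=B$, we are done. So assume that $|\operatorname{Spec}_{\tau'}(B)|\le K|\Gamma|$. For $\gamma\in\Gamma$, choose a complex number $s_\gamma$ of modulus one with $s_\gamma\widehat B(\gamma)=|\widehat B(\gamma)|$. By Cauchy–Schwarz,
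$$\tau^2\le\mathbb E_{c\in B}\big|\mathbb E_{\gamma\in\Gamma}\,s_\gamma\gamma(c)\big|^2\le\mathbb E_{\gamma,\gamma'\in\Gamma}|\widehat B(\gamma-\gamma')|.\tag{11}$$
Hence at least $\tau^2|\Gamma|^2/2$ pairs have their difference in $\operatorname{Spec}_{\tau^2/2}(B)\subseteq\operatorname{Spec}_{\tau'}(B)$. By Cauchy–Schwarz again, $\Gamma$ has at least $\tau^4|\Gamma|^3/(4K)$ quadruples with equal differences. The Balog–Szemerédi–Gowers theorem gives $\Gamma'\subseteq\Gamma$ with
$$|\Gamma'|\ge|\Gamma|/K_1,\qquad|\Gamma'-\Gamma'|\le K_1|\Gamma'|.$$

Let $F(c):=\mathbb E_{\gamma\in\Gamma'}\,s_\gamma\gamma(c)$. Then $|F|\le1$ and $\mathbb E_{c\in B}F(c)\ge\tau$, so $|F|\ge\tau/2$ on at least a $\tau/2$ fraction of $B$. The unit disc is covered by at most $169/\tau^4$ squares of side $\tau^2/6$, each of diameter less than $\tau^2/4$. Thus there are $B'\subseteq B$ with $|B'|\ge\tau^5|B|/338$ and a number $v$ with $|v|\ge\tau/2$ such that $|F-v|\le\tau^2/4$ on $B'$.

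Suppose that (a) fails for this $B'$, and let $S:=\operatorname{Spec}_\delta(B')$. For every $\chi\in S$,
$$\mathbb E_{\gamma\in\Gamma'}|\widehat{B'}(\chi+\gamma)|\ge\big|\mathbb E_{c\in B'}\,\chi(c)F(c)\big|\ge|v|\delta-\frac{\tau^2}4\ge\frac{\tau^2}4=2\tau'.$$
So $\chi+\Gamma'$ contains at least $\tau'|\Gamma'|$ elements of $\operatorname{Spec}_{\tau'}(B')$.

Take a maximal set $X\subseteq S$ whose translates $\chi+\Gamma'$ are pairwise disjoint. Then $|X|\tau'|\Gamma'|\le K|\Gamma|$, so $|X|\le KK_1/\tau'$. By maximality, $S\subseteq X+\Gamma'-\Gamma'$. The Plünnecke–Ruzsa inequality gives $|LS|\le|X|^LK_1^{2L}|\Gamma'|$, which implies (b).

Now start with $\tau=\delta$, and replace $(B,\tau)$ by $(B',\tau')$ whenever (a) holds. Each replacement multiplies the size of the current spectrum by more than $|G|^\theta$. A spectrum has between $1$ and $|G|$ elements, so (b) holds after at most $1/\theta$ replacements.

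At that point, both $\tau$ and the density of $B'$ in the original set are bounded below in terms of $\delta$, $\eta$, and $L$. Parseval's identity gives $|\Gamma|\le|G|/(\tau^2|B'|)$. By the choice of $\theta$, the factor $(KK_1^3/\tau')^L$ is at most a constant times $|G|^\eta$. Hence (b) proves the lemma for a sufficiently small $\nu$. □
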